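\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathrm{value}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sbern}{S_{\mathrm{Bern}}}
\newcommand{\Speel}{S_{\mathrm{peel}}}
\newcommand{\Sswap}{S_{\mathrm{swap}}}
\newcommand{\Strade}{S_{\mathrm{trade}}}

\title{Adaptive Weighted Averaging at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given one unbiased estimate of each of $n$ unknown values, Bhaskara, Cutkosky, Kumar and Purohit constructed admissible selection strategies that are never worse than a prescribed benchmark distribution $p$. We determine how much such a strategy can gain. For one sample we give an admissible strategy whose gain is proportional to the variance of the values under $p$, with the best possible coefficient for every $p$. This can exceed the gain of the earlier strategy by a factor of $(n-1)/2$. For $m$ samples, with arbitrary dependence between items, we obtain an admissible strategy whose value is within $9\min\{K,\sqrt K\}/\sqrt m$ of that of every distribution $u$, where $K=\KL(u\|p)$. The choice $u=p$ gives exact dominance of the benchmark. We prove matching lower bounds and identify the sharp leading constant for large $K$.
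\end{abstract}

\section{Introduction}

Suppose we must spread a unit of weight over $n$ items whose values $x_1,\dots,x_n$ are seen only through noise. A default weighting $p$ is available, for instance uniform weights on the iterates of an optimization algorithm. We would like to use the data without ever doing worse than $p$ in expectation.

Bhaskara, Cutkosky, Kumar and Purohit~\cite{BCKP} showed that this requirement is compatible with admissibility, which means that no other strategy is uniformly better. Their theorem concerns one independent sample per item. It uses a strategy $\Sbern$ for uniform $p$ and a strategy $\Speel$ for general $p$. They ask what can be done with several samples, and with unbounded ones.

\subsection{The size of the gain}

Admissibility does not ensure a large gain. We will see that $\Speel$ can keep almost half of its weight on an item of value $0$ when every other item has value $1$. With many samples one also wants to approach the best item at the usual statistical rate. Standard oracle inequalities give that rate, but they carry an error term that remains positive even when the comparator is $p$ itself. We prove an oracle inequality without such a term, and show that an admissible strategy satisfies it.

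\subsection{Problem setup}

The vector $x\in[0,1]^n$ is fixed and unknown. We observe $m$ rounds $y_1,\dots,y_m\in[0,1]^n$ satisfying
\begin{equation}\label{eq:model}
\E[y_t\mid y_1,\dots,y_{t-1}]=x,
\end{equation}
and output a distribution $S(y)$ on the items, whose value is $\E\ip{S(y)}{x}$. The entries of a round may be dependent, as they are when all items are evaluated on one data point. The setting of~\cite{BCKP} has $m=1$ and independent entries. We write $\mu_p(x)=\ip px$ and $\sigma_p^2(x)=\sum_ip_i(x_i-\mu_p(x))^2$.

\subsection{Contributions}

\textbf{One sample.} In the setting of~\cite{BCKP} we give an explicit admissible strategy $\Sswap$ with
\[
\val(\Sswap;D)\ge\mu_p(x)+\frac{\sigma_p^2(x)}{\min\{1-p_{\min},\ \mu_p(x)+p_{\max}\}}
\]
(Section~\ref{sec:one}). The coefficient $1/(1-p_{\min})$ is optimal for every $p$. For uniform $p$ the strategy is $\Sbern$. For other benchmarks it can gain at least $(n-1)/2$ times as much as $\Speel$.

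\textbf{Many samples.} Our main result (Theorem~\ref{thm:main}) gives, for all $n,m$ and $p$, a strategy that is admissible in the model~\eqref{eq:model} and satisfies, simultaneously for all distributions $u$,
\[
\val(S;D)\ge\ip ux-\frac{9\min\{K,\sqrt K\}}{\sqrt m},\qquad K=\KL(u\|p).
\]
In particular it dominates $p$. It gains $\Omega(\sqrt m\,\sigma_p^2(x))$ when the values lie within $1/\sqrt m$ of one another, and it comes within $9\sqrt{\log(1/p_i)/m}$ of every $x_i$. A strategy $\Strade$ with running time $O(nm^{3/2})$ has the same value guarantee. The admissible strategy comes from a dynamic program, which we do not claim is efficient.

\textbf{Lower bounds.} The rate $\min\{K,\sqrt K\}/\sqrt m$ is optimal for every $0<K\le m$. When $1\ll K\ll m$, the optimal shortfall is $(1+o(1))\sqrt{2K/m}$ in general and $(1+o(1))\sqrt{K/m}$ for independent samples, and $\Strade$ attains both (Section~\ref{sec:lower}). With unbounded observations, even sub-Gaussian ones, no gain is possible (Section~\ref{sec:unbounded}).

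\textbf{Application.} We obtain an online-to-batch conversion that is never worse than random iterate selection and uses the entire second half of the data to assess each iterate of the first half (Section~\ref{sec:otb}).

\section{Related work}

\paragraph{Admissible selection.}
The closest work is~\cite{BCKP}, and we know of no later improvement of its results. Our Lemma~\ref{lem:rigid} isolates the argument used there for $\Speel$. Like $\Sbern$, our one-sample strategy rounds observations to bits, a device also used in treatment choice~\cite{Stoye}. For dominated families of laws, the existence of admissible rules goes back to Wald~\cite{Wald}. The family~\eqref{eq:model} is not dominated. To handle it we use a pathwise form of the superhedging duality from mathematical finance~\cite{FK,BN}.

\paragraph{Improving rules and reversible chains.}
Rules that raise expected payoff in every environment have been studied in connection with replicator dynamics~\cite{Schlag,BMS}. It is classical that one replicator step gains $\sigma_p^2(x)$. Our one-sample result combines such a gain with admissibility and with a larger coefficient for small means. Its coefficients come from the reversible kernel of Frigessi, Hwang and Younes~\cite{FHY}, which we compare with Liu's modified Gibbs sampler~\cite{Liu}. Neal~\cite{Neal} reviews both.

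\paragraph{Prediction with expert advice.}
The update inside $\Strade$ is the ML-Prod update of Gaillard, Stoltz and van Erven~\cite{GSV}, which extends Prod~\cite{CMS}. A prior on learning rates appears in~\cite{KvE}, and potentials weighted by inverse rates appear in~\cite{CLW}. Parameter-free algorithms yield a shortfall of $O(\sqrt{(1+K)/m})$~\cite{OP}. Algorithms with constant regret to a benchmark~\cite{EKMW,SNL} yield a shortfall of $O(1/m)$ against $p$. Neither guarantee gives dominance. Our bound that is linear in $K$ rests on a different analysis, of the last iterate (Lemma~\ref{lem:softmax}).

\section{Preliminaries}

Let $Y=[0,1]^n$, let $\Delta_n$ be the probability simplex, and let $e_i$ be the $i$th unit vector. Logarithms are natural. Let $\cD_x$ be the set of laws on $Y^m$ satisfying~\eqref{eq:model}, and let $\cD=\bigcup_x\cD_x$. Let $\cP\subset\cD$ consist of the laws under which all $nm$ entries are independent and the samples of each item are identically distributed. Given a law $D$, we always write $x$ for its mean vector.

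\begin{definition}[Strategy and value]
A strategy is a Borel map $S:Y^m\to\Delta_n$, and $\val(S;D)=\E_D\ip{S(y)}x$. A benchmark $p\in\Delta_n$ is identified with the constant strategy $p$.
\end{definition}

\begin{definition}[Dominance and admissibility]
For a class $\cC$ of laws, $S'$ dominates $S$ on $\cC$ if $\val(S';D)\ge\val(S;D)$ for all $D\in\cC$. The strategy $S$ is admissible on $\cC$ if every such $S'$ has the same value as $S$ throughout $\cC$.
\end{definition}

For $m=1$ and $\cC=\cP$, these are the notions of~\cite{BCKP}.

\subsection{Limits of peeling and rounding}\label{sec:limits}

The strategy $\Sbern$ draws bits with the observed means and picks uniformly among the ones, or among all items if there are no ones. The strategy $\Speel$ writes $p$ as a mixture of uniform distributions on nested sets and runs $\Sbern$ on each. Take
\[
p=\Big(\tfrac1{2(n-1)},\dots,\tfrac1{2(n-1)},\tfrac12\Big),\qquad x=(1,\dots,1,0).
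\]
The mixture gives weight $n/(2(n-1))$ to $\{1,\dots,n\}$ and the rest to $\{n\}$. So $\Speel$ gains only $1/(2(n-1))$, although $\sigma_p^2(x)=1/4$.

With more samples, the natural extension of $\Sbern$ loses admissibility. For $n=m=2$, round the four entries to bits and pick the item with more ones, breaking ties uniformly. When $y_1=(\frac12,\frac12)$, the weight on the first item is $\frac12+\frac38(y_{2,1}-y_{2,2})$. Replacing $\frac38$ by $\frac12$ on this event raises the value by $\Pr[y_1=(\frac12,\frac12)]\,(x_1-x_2)^2/8$.

\section{One sample: $\Sswap$}\label{sec:one}

In this section $m=1$, and $y_i$ is the observation of item $i$. Order the items so that $p_1\le\dots\le p_n=p_{\max}$. Let $p_{\min}$ be the smallest positive weight and let $p(U)=\sum_{i\in U}p_i$. We will move weight from items showing $0$ to items showing $1$, in the following amounts.

\begin{lemma}[cf.~\cite{FHY,Neal}]\label{lem:flow}
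For each set $U$ of items there are numbers $c^U_{ij}=c^U_{ji}\ge0$, for distinct $i,j\in U$, such that
\begin{enumerate}
\item[(a)] $\sum_{j\in U\setminus\{i\}}c^U_{ij}\le p_i$, with equality whenever $i\ne\max U$;
\item[(b)] $c^U_{ij}\ge p_ip_j/(p(U)-p_i)$ whenever $i<j$ and $p_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $c^U_{ij}=0$ if $p_ip_j=0$. Relabel the items of positive weight in $U$ as $1,\dots,r$, keeping their order. We may assume $r\ge2$. With $T_i=p_i+\dots+p_r$, define
\[
\alpha_1=\frac1{T_2},\qquad \alpha_{i+1}=\alpha_i\,\frac{T_{i+1}-p_i}{T_{i+1}-p_{i+1}}\quad(i\le r-2),\qquad c^U_{ij}=\alpha_ip_ip_j\quad(i<j).
\]
Induction gives $\sum_{k<i}\alpha_kp_k+\alpha_iT_{i+1}=1$ for $i<r$, which is the equality in (a). The case $i=r-1$ and $p_{r-1}\le p_r$ give $\sum_{k<r}\alpha_kp_k\le1$, which is the remaining inequality. The ratio $(T-p_i)/(T-p_{i+1})$ is nonincreasing in $T>p_{i+1}$. Replacing $T_{i+1}$ by $T_1$ in the recursion therefore shows $\alpha_i\ge1/(T_1-p_i)$, proving (b).
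\end{proof}

Given $y$, draw independent bits $z_i\sim\Ber(y_i)$ and let $Z=\{i:z_i=1\}$. Draw $i\sim p$. If $i\in Z$, keep it. Otherwise switch to $j\in Z$ with probability $c_{ij}^{Z\cup\{i\}}/p_i$, and keep $i$ with the remaining probability. This takes $O(n)$ operations after sorting. Let $\Sswap(y)$ be the law of the selected item:
\begin{equation}\label{eq:swap}
\Sswap(y)=p+\E_z\sum_{i<j}c_{ij}^{Z\cup\{i,j\}}(z_j-z_i)(e_j-e_i).
\end{equation}
For uniform $p$ we have $c^U_{ij}=1/(n(|U|-1))$, and $\Sswap=\Sbern$.

\subsection{Value}

\begin{theorem}\label{thm:one}
Suppose $p$ is not a point mass. For every $D\in\cP$,
\[
\val(\Sswap;D)\ge\mu_p(x)+\frac{\sigma_p^2(x)}{\min\{1-p_{\min},\ \mu_p(x)+p_{\max}\}}.
\]
No strategy has value at least $\mu_p(x)+c\,\sigma_p^2(x)$ throughout $\cP$ with $c>1/(1-p_{\min})$.
\end{theorem}

\begin{proof}
Unconditionally, the $z_i$ are independent with means $x_i$. The set $Z\cup\{i,j\}$ does not depend on $(z_i,z_j)$, so~\eqref{eq:swap} gives
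\[
\val(\Sswap;D)-\mu_p(x)=\sum_{i<j}\E\big[c_{ij}^{Z\cup\{i,j\}}\big](x_i-x_j)^2.
\]
For $i<j$ with $p_i>0$, Lemma~\ref{lem:flow}(b) and Jensen's inequality give
\[
\E\big[c_{ij}^{Z\cup\{i,j\}}\big]\ge\frac{p_ip_j}{p_j+\sum_{k\ne i,j}p_kx_k}.
\]
This denominator is at most $1-p_{\min}$ and at most $p_{\max}+\mu_p(x)$. The bound follows from $\sum_{i<j}p_ip_j(x_i-x_j)^2=\sigma_p^2(x)$.

For the converse, give value $0$ to one item of weight $p_{\min}$ and value $1$ to all others. Then $\sigma_p^2(x)=p_{\min}(1-p_{\min})$, and no strategy gains more than $p_{\min}$.
\end{proof}

In the first example of Section~\ref{sec:limits}, the gain thus rises from $1/(2(n-1))$ to at least $1/4$.

\subsection{Admissibility}

\begin{lemma}[after~\cite{BCKP}]\label{lem:rigid}
Suppose that $S(y)_j=0$ whenever $y_j=0$ and $y_k=1$ for some $k>j$. If $S'$ dominates $S$ on $\cP$, then $S'=S$.
\end{lemma}

\begin{proof}
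Suppose $\delta=S-S'$ is not identically zero. Among the points where $\delta\ne0$, choose $y^*$ with the most zero entries. Break ties by maximizing the last index of an entry equal to $1$, taken to be $0$ if there is none. Pick $j$ with $\delta(y^*)_j>0$, and let $B=\{k\ne j:y_k^*>0\}$. For $k\ne j$, let $y_k$ have law $y_k^*\cdot\Ber(\epsilon^2)$.

If $y_j^*>0$, set $y_j=y_j^*$. Every outcome other than $y^*$ has more zeros, so
\[
\val(S;D)-\val(S';D)=\epsilon^{2|B|}\big(y_j^*\delta(y^*)_j+O(\epsilon^2)\big).
\]
If $y_j^*=0$, take $y_j\sim\Ber(\epsilon)$. Since $S(y^*)_j>0$, all ones of $y^*$ precede $j$. An outcome in which an entry of $B$ vanishes has either more zeros than $y^*$, or equally many zeros and a later one. Thus $\delta$ vanishes there, and the two remaining outcomes give
\[
\val(S;D)-\val(S';D)=\epsilon^{2|B|}\big(\epsilon\,\delta(y^*)_j+O(\epsilon^2)\big).
\]
In both cases the difference is positive for small $\epsilon$, a contradiction.
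\end{proof}

\begin{theorem}
For every $p$, the strategy $\Sswap$ is admissible on $\cP$.
\end{theorem}

\begin{proof}
If $y_j=0$ and $y_k=1$ with $k>j$, then $j\notin Z$ and $j\ne\max(Z\cup\{j\})$. By Lemma~\ref{lem:flow}(a), item $j$ gives away all its weight. Hence Lemma~\ref{lem:rigid} applies.
\end{proof}

Since $\Speel$ is itself admissible, no strategy improves on it at every law. It also satisfies the hypothesis of Lemma~\ref{lem:rigid}, so $\frac12(\Sswap+\Speel)$ is admissible and always retains at least half of the larger gain.

\section{Many samples: $\Strade$}\label{sec:many}

We return to general $m$. Define
\[
\Gamma(K)=\min\Big\{6K,\ \sqrt{2K}+3\sqrt{\log(K+2)}+6\Big\}.
\]
Using the first term for $K\le2$ and the second for $K\ge2$ gives $\Gamma(K)\le9\min\{K,\sqrt K\}$.

\begin{theorem}[Main theorem]\label{thm:main}
For all $n,m\ge1$ and $p\in\Delta_n$, there is a strategy $S$, admissible on $\cD$, such that
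\begin{equation}\label{eq:main}
\val(S;D)\ge\ip ux-\frac{\Gamma(\KL(u\|p))}{\sqrt m}\qquad\text{for all }D\in\cD,\ u\in\Delta_n.
\end{equation}
\end{theorem}

We first construct an explicit strategy satisfying~\eqref{eq:main}, and then show that an admissible strategy meets the same guarantee.

A \emph{market} is a finite set of accounts. Account $a$ has an item $i(a)$, a rate $\eta_a\in(0,1)$ and a balance $W_a\ge0$, and the balances sum to one. On seeing $y_t$, the market forms a price $\pi_t$ and applies the ML-Prod update~\cite{GSV}:
\[
\pi_t=\frac{\sum_a\eta_aW_a\,y_{t,i(a)}}{\sum_a\eta_aW_a},\qquad W_a\leftarrow W_a\big(1+\eta_a(y_{t,i(a)}-\pi_t)\big).
\]
The balances stay nonnegative and sum to one. The \emph{holdings} $w_t\in\Delta_n$ record the total balance of each item after round $t$. ML-Prod predicts with weights proportional to $\eta_aW_a$, whereas we will output the holdings.

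\begin{lemma}\label{lem:market}
For $D\in\cD$, the sequence $\E\ip{w_t}x$ is nondecreasing. Moreover, round $t$ decreases $\sum_aW_a/\eta_a$ by exactly $\pi_t-\ip{w_{t-1}}{y_t}$.
\end{lemma}

\begin{proof}
Condition on the past and let $\bar x=\E\pi_t$. The expected change of $\sum_aW_ax_{i(a)}$ is
\[
\sum_a\eta_aW_ax_{i(a)}(x_{i(a)}-\bar x)=\sum_a\eta_aW_a(x_{i(a)}-\bar x)^2\ge0.
\]
For the second claim, divide the update by $\eta_a$ and sum over $a$.
\end{proof}

We write rates as $\eta=\tanh\theta$. Then $\log(1\pm\eta)=\pm\theta-\log\cosh\theta$ and $\log\cosh\theta\le\theta^2/2$. Concavity on $[-1,0]$ and on $[0,1]$ gives
\begin{equation}\label{eq:log}
\log(1+\eta r)\ge\theta r-\tfrac12\theta^2|r|\qquad(|r|\le1).
\end{equation}

\subsection{Warm up: One rate}

For fixed $x$, let $\Phi_0(w)=\ip wx$, and for $\lambda>0$ let
\[
\Phi_\lambda(w)=\frac1\lambda\log\sum_iw_ie^{\lambda x_i}=\max_{u\in\Delta_n}\Big\{\ip ux-\frac{\KL(u\|w)}\lambda\Big\}.
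\]
A market with a single rate attains this soft maximum with no error term.

\begin{lemma}\label{lem:softmax}
Let $0<\theta\le1$ and $k\ge1$. Run a market with one account per item, common rate $\eta=\tanh\theta$ and initial holdings $p$ for $k$ rounds. Then $\E\ip{w_k}x\ge\Phi_\Lambda(p)$, where $\Lambda=\frac12\min\{k\theta,1/\theta\}$.
\end{lemma}

\begin{proof}
Put $\delta=\Lambda/k\le\theta/2$. Suppose that one round $y$, of mean $x$, takes the holdings from $w$ to $w'$. We claim that
\begin{equation}\label{eq:step}
\E\,\Phi_\lambda(w')\ge\Phi_{\lambda+\delta}(w)\qquad\text{for }0\le\lambda\le1/(2\theta).
\end{equation}
Applying this conditionally, from the last round backwards, gives $\E\Phi_0(w_k)\ge\E\Phi_\delta(w_{k-1})\ge\dots\ge\Phi_{k\delta}(p)$, as required. By continuity it suffices to prove~\eqref{eq:step} for $\lambda>0$.

Let $\kappa(s)=\log\sum_iw_ie^{sx_i}$ and
\[
A(s)=\frac{\kappa'(s)-\kappa'(0)}s=\int_0^1\kappa''(sr)\,dr.
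\]
The derivatives $\kappa''$ and $\kappa'''$ are the second and third central moments of a variable in $[0,1]$. Thus $|\kappa'''|\le\kappa''$, and so $A(\lambda+s)\le e^sA(\lambda)$ for $s\ge0$. Convexity gives $\kappa(s)/s\ge\kappa'(0)$, whence $\frac d{ds}(\kappa(s)/s)\le A(s)$. Integrating,
\begin{equation}\label{eq:cost}
\Phi_{\lambda+\delta}(w)-\Phi_\lambda(w)\le(e^\delta-1)A(\lambda)\le(\sqrt e-1)\,\theta A(\lambda).
\end{equation}

Now let $v\in\Delta_n$ have $v_i\propto w_ie^{\lambda x_i}$, and put $\tau=\frac12\|v-w\|_1$ and $Z=\ip{v-w}y$. The price is $\ip wy$, so
\[
\Phi_\lambda(w')=\Phi_\lambda(w)+\lambda^{-1}\log(1+\eta Z),\qquad |Z|\le\tau,\qquad \E Z=\lambda A(\lambda)\ge0.
\]
If $\tau=0$, then $A(\lambda)=0$ and~\eqref{eq:step} follows. Otherwise, Pinsker's inequality gives
\[
4\tau^2\le\KL(v\|w)+\KL(w\|v)=\lambda^2A(\lambda).
\]
Bound the logarithm below by its chord over $Z\in[-\tau,\tau]$, and use $\log(1-\eta^2\tau^2)\ge\tau^2\log(1-\eta^2)\ge-\tau^2\theta^2$. This yields
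\[
\E\log(1+\eta Z)\ge\frac{\operatorname{artanh}(\eta\tau)}\tau\,\E Z+\frac12\log(1-\eta^2\tau^2)\ge\eta\lambda A(\lambda)-\frac{\theta^2\lambda^2A(\lambda)}8.
\]
Since $\eta\ge\theta\tanh1$ and $\theta\lambda\le\frac12$, we get $\E\Phi_\lambda(w')-\Phi_\lambda(w)\ge(\tanh1-\frac1{16})\,\theta A(\lambda)$. As $\tanh1-\frac1{16}>0.69>\sqrt e-1$, comparison with~\eqref{eq:cost} proves~\eqref{eq:step}.
\end{proof}

\subsection{Value}

Comparators far from $p$ call for higher rates. We run the rates separately at first, so that Lemma~\ref{lem:softmax} applies to each, and then merge them into one market.

Let $m_1=\lceil m/2\rceil$, $m_2=m-m_1$ and $J=\lfloor\sqrt m\rfloor$. For $1\le j\le J$, set $\theta_j=j/\sqrt m$ and $\eta_j=\tanh\theta_j$. Let $\nu_j=4/(j(j+1)(j+2))$ for $2\le j\le J$, and $\nu_1=1-\sum_{j=2}^J\nu_j\ge\frac23$. Then
\[
\sum_jj\nu_j\le2,\qquad \log\frac1{\nu_j}\le L_j:=\log\frac{j(j+1)(j+2)}4,\qquad 0<L_j\le j.
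\]
The strategy $\Strade$ has two phases.
\begin{enumerate}
\item For each $j$, run the market of Lemma~\ref{lem:softmax} with rate $\eta_j$ on the first $m_1$ rounds. Call its final holdings $v^{(j)}$, and let $\bar v=\sum_j\nu_jv^{(j)}$.
\item On the remaining rounds, run one market with accounts $(i,j)$ of item $i$, rate $\eta_j$ and initial balance $\nu_j\bar v_i$. Output its final holdings.
\end{enumerate}

\begin{theorem}\label{thm:trade}
The strategy $\Strade$ satisfies~\eqref{eq:main}. Moreover, if $K=\KL(u\|p)\to\infty$ and $K/m\to0$, then, uniformly in $n,p,u$ and $D\in\cP$,
\[
\val(\Strade;D)\ge\ip ux-(1+o(1))\sqrt{K/m}.
\]
\end{theorem}

\begin{proof}
Write $V=\val(\Strade;D)$ and assume $K<\infty$.

\emph{The linear bound.} For rate $\eta_j$, the parameter in Lemma~\ref{lem:softmax} satisfies $1/\Lambda\le\max\{4/j,2j\}/\sqrt m\le(2j+2)/\sqrt m$. Hence, by Lemma~\ref{lem:market},
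\[
V\ge\sum_j\nu_j\,\E\ip{v^{(j)}}x\ge\ip ux-\frac K{\sqrt m}\sum_j\nu_j(2j+2)\ge\ip ux-\frac{6K}{\sqrt m}.
\]
For the other term of $\Gamma$ we may assume $K>0$ and, since $\ip ux-V\le1$, also $\sqrt{2K}+6<\sqrt m$. Then $m>36$ and $m_1/m_2\le1.1$. Fix $j\le J$. Let $\pi_t$ denote the price in the $j$th first-phase market for $t\le m_1$, and the second-phase price for $t>m_1$.

\emph{Prices exceed $V$ by little.} In the second phase, $\sum_aW_a/\eta_a$ starts at $\sum_l\nu_l\coth\theta_l\le1+\sqrt m$ and always stays at least $1$. Also $\E\ip{w_{t-1}}{y_t}=\E\ip{w_{t-1}}x\le V$. By Lemma~\ref{lem:market},
\begin{equation}\label{eq:late}
\sum_{t>m_1}(\E\pi_t-V)\le\sqrt m.
\end{equation}
We will twice use the fact that $\sum_iq_i\log(b_i/q_i)\le0$ when $q\in\Delta_n$, $b\ge0$ and $\sum_ib_i\le1$. Let $l=\lceil\sqrt{L_j}\rceil\le j$. The final balance of account $(i,l)$ is at least
\[
b_i=\nu_l\nu_jv^{(j)}_i\prod_{t>m_1}\big(1+\eta_l(y_{t,i}-\pi_t)\big).
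\]
Take $q=v^{(j)}$, which is determined by the first phase. Applying~\eqref{eq:log} and taking expectations gives
\[
\sum_{t>m_1}\big(\E\ip{v^{(j)}}x-\E\pi_t\big)\le\frac{L_j+L_l}{\theta_l}+\frac{m_2\theta_l}2\le\sqrt m\Big(\frac{L_j}l+1+\frac l4\Big)\le\frac54\sqrt m\big(\sqrt{L_j}+1\big).
\]
Adding~\eqref{eq:late} shows $m_2(\E\ip{v^{(j)}}x-V)\le\sqrt m\,(\frac54\sqrt{L_j}+\frac94)$. For $t\le m_1$, Lemma~\ref{lem:market} gives $\E\pi_t\le\E\ip{v^{(j)}}x$. Summing over both phases,
\begin{equation}\label{eq:prices}
\frac1m\sum_{t=1}^m\E\pi_t\le V+\frac{3.5+1.4\sqrt{L_j}}{\sqrt m}.
\end{equation}

\emph{The comparator exceeds the prices by little.} Put
\[
d=\ip ux-\frac1m\sum_t\E\pi_t,\qquad B=\frac1m\sum_t\sum_iu_i\,\E|y_{t,i}-\pi_t|\le1.
\]
The final balance of account $(i,j)$ is at least $b_i=\nu_j^2p_i\prod_{t=1}^m(1+\eta_j(y_{t,i}-\pi_t))$. Taking $q=u$ and using~\eqref{eq:log} gives $m\theta_jd\le K+2L_j+m\theta_j^2B/2$. Therefore
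\begin{equation}\label{eq:d}
\sqrt m\,d\le K/j+2+Bj/2.
\end{equation}
Choose $j=\lceil\sqrt{2K}\rceil\le J$. Then $(j+1)^2\le4(K+2)$, so $L_j\le\frac52\log(K+2)$. By~\eqref{eq:prices} and~\eqref{eq:d},
\[
\sqrt m\,(\ip ux-V)\le\sqrt{2K}+6+3\sqrt{\log(K+2)},
\]
which completes the proof of~\eqref{eq:main}.

\emph{Independent samples.} Let $D\in\cP$. Given the past, $\pi_t$ is a fixed convex combination of independent entries, so $\E[y_{t,i}\pi_t]\ge x_i\E\pi_t$. Use $|a-b|\le a+b-2ab$ for $a,b\in[0,1]$ and average. With $c=\ip ux$, this gives
\[
B\le c+(c-d)-2c(c-d)=2c(1-c)+d(2c-1)\le\tfrac12+|d|.
\]
Now choose $j=\lceil2\sqrt K\rceil$, which is eventually at most $J$. If $d\ge0$, then~\eqref{eq:d} with $B\le1$ shows $d=o(1)$. Hence $B\le\frac12+o(1)$, and~\eqref{eq:d} improves to $\sqrt m\,d\le(1+o(1))\sqrt K$. This also holds if $d<0$. The claim follows from~\eqref{eq:prices}.
\end{proof}

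The linear part of $\Gamma$ gives an $m$-sample variance bound.

\begin{corollary}
Let $R=\max_ix_i-\min_ix_i$. Every strategy satisfying~\eqref{eq:main} has
\[
\val(S;D)\ge\mu_p(x)+\frac{\sigma_p^2(x)}{R+12/\sqrt m}.
\]
\end{corollary}

\begin{proof}
The value is at least $\Phi_\lambda(p)$ with $\lambda=\sqrt m/6$. Assume $R>0$, and define $\kappa$ as above with $w=p$. From $|\kappa'''|\le R\kappa''$ we get $\kappa''(s)\ge e^{-Rs}\sigma_p^2(x)$. Integrating twice and using $e^{-z}-1+z\ge z^2/(2+z)$ for $z\ge0$ gives $\Phi_\lambda(p)-\mu_p(x)\ge\lambda\sigma_p^2(x)/(2+\lambda R)$.
\end{proof}

\subsection{Admissibility}

Say that $S$ \emph{attains} a function $\psi:Y\to[0,1]$ if $\val(S;D)\ge\psi(x)$ for all $D\in\cD$.

\begin{theorem}\label{thm:complete}
If a continuous function $\psi:Y\to[0,1]$ is attained by some strategy, then it is attained by a strategy that is admissible on $\cD$.
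\end{theorem}

Theorem~\ref{thm:main} follows by taking $\psi(x)=\sup_u\{\ip ux-\Gamma(\KL(u\|p))/\sqrt m\}$. This function is Lipschitz, lies between $\mu_p(x)$ and $1$, and is attained by $\Strade$.

The difficulty in Theorem~\ref{thm:complete} is that a law can put mass on any single outcome, so an almost-everywhere optimum is not enough. We turn the guarantee into an inequality on each outcome and maximize the slack by dynamic programming. Concavity then rules out improvements at isolated outcomes.

A \emph{history} is a sequence $h\in Y^t$ with $0\le t\le m$, and $hz$ is its extension by $z\in Y$. Let $X$ be the set of rational points of $(0,1)^n$.

\begin{lemma}\label{lem:dense}
Every $D\in\cD$ is a limit in total variation of laws in $\cD$ with means in $X$.
\end{lemma}

\begin{proof}
Given $\epsilon\in(0,1)$, choose $z\in(0,1)^n$ with $x'=(1-\epsilon)x+\epsilon z\in X$. Draw $y\sim D$ and replace each round by $z$ independently with probability $\epsilon$. By the tower property the new law is in $\cD_{x'}$. Its distance from $D$ is at most $m\epsilon$.
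\end{proof}

The mean vector and the value of any strategy are continuous in total variation. It therefore suffices to check guarantees and equalities of values for $x\in X$.

\begin{lemma}[Superhedging]\label{lem:hedge}
Let $x\in X$, and let $F:Y^m\to\R$ be bounded with $\E_DF\ge0$ for every finitely supported $D\in\cD_x$. Then there are vectors $\ell_h\in\R^n$, not necessarily measurable in $h$, such that
\[
F(y)\ge\sum_{t=1}^m\ip{\ell_{y_1\dots y_{t-1}}}{y_t-x}\qquad\text{for all }y\in Y^m.
\]
\end{lemma}

\begin{proof}
Set $F_m=F$. Let $F_{t-1}(h)$ be the infimum of $\E F_t(hz)$ over finitely supported laws of $z$ with mean $x$. This is the value at $x$ of the convex envelope of $z\mapsto F_t(hz)$. The envelope is finite and $x$ is interior, so a subgradient $\ell_h$ satisfies $F_t(hz)\ge F_{t-1}(h)+\ip{\ell_h}{z-x}$ for all $z\in Y$. Concatenating nearly optimal laws shows $F_0\ge0$. Now sum over $t$.
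\end{proof}

We also use the following selection theorem~\cite[Proposition 7.33]{BS}. If $A$ is metrizable, $B$ is compact metrizable, and $H:A\times B\to[-\infty,\infty)$ is upper semicontinuous, then $\max_bH(\cdot,b)$ is upper semicontinuous and a maximizer can be chosen as a Borel function on $A$.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Step 1: Plans.} For $\ell:X\to\R^n$ and $z\in Y$, define $\ell[z]\in\R^X$ by $\ell[z](x)=\ip{\ell(x)}{z-x}$. A family $(\ell_h)$ of such maps, indexed by histories of length less than $m$, determines \emph{states}
\[
\phi_\emptyset=\psi|_X,\qquad\phi_{hz}=\phi_h+\ell_h[z].
\]
A \emph{plan} is such a family together with a map $T:Y^m\to\Delta_n$ satisfying $\ip{T(y)}x\ge\phi_y(x)$ for all $y\in Y^m$ and $x\in X$. No measurability is required. If $T$ attains $\psi$, then Lemma~\ref{lem:hedge}, applied to $\ip{T(\cdot)}x-\psi(x)$ for each $x\in X$, supplies a plan.

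All plans obey common bounds. Let $\epsilon_x=\min_i\min\{x_i,1-x_i\}$ and $a_x=1+1/\epsilon_x$. Extending $h$ by copies of $x$ leaves $\phi_h(x)$ unchanged, so $\phi_h(x)\le1$ for every $h$. Suppose $h$ has length $t<m$ and $\phi_h(x)\ge1-a_x^t$, as is true for $t=0$. Since $\phi_{hz}(x)\le1$ for all $z$, we have $\epsilon_x\|\ell_h(x)\|_1\le a_x^t$, and therefore $\phi_{hz}(x)\ge1-a_x^{t+1}$. Thus, in every plan,
\[
\phi_h\in Q:=\prod_{x\in X}[1-a_x^m,1],\qquad \ell_h\in\mathcal L:=\prod_{x\in X}[-a_x^m,a_x^m]^n.
\]
Both sets are convex, compact and metrizable in the product topology.

\emph{Step 2: A dynamic program.} Choose $\beta_x>0$ with $\sum_{x\in X}\beta_xa_x^m\le1$. Choose weights $\rho_g>0$, summing to one, on the rational points $g$ of the closed cube $Y$. For $\phi\in\R^X$ and $w\in\Delta_n$, let
\[
H(\phi,w)=\sum_{x\in X}\beta_x\big(\ip wx-\phi(x)\big)
\]
if $\phi\in Q$ and every summand is nonnegative. Otherwise let $H(\phi,w)=-\infty$. Define
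\[
G_m(\phi)=\max_{w\in\Delta_n}H(\phi,w),\qquad G_{t-1}(\phi)=\max_{\ell\in\mathcal L}\sum_g\rho_g\,G_t(\phi+\ell[g]).
\]
By backward induction, each objective is jointly concave and upper semicontinuous, with values in $\{-\infty\}\cup[0,1]$, and the same holds for each $G_t$. The maximizers can be chosen to be Borel in $\phi$. Another backward induction shows that $G_t(\phi_h)\ge0$ for every plan and every $h\in Y^t$. In particular $G_0(\psi|_X)\ge0$.

Start from $\psi|_X$ and let $\ell_h$ be the chosen maximizer at the current state $\phi_h$. If $G_t(\phi_h)\ge0$, then $G_{t+1}(\phi_{hg})\ge0$ for every rational $g$. These points include the vertices of $Y$, so concavity gives $G_{t+1}(\phi_{hz})\ge0$ for all $z\in Y$. Finally let $S(y)$ be the chosen maximizer of $H(\phi_y,\cdot)$. We have constructed a Borel plan. For $x\in X$ and $D\in\cD_x$, the process $\phi_{y_1\dots y_t}(x)$ is a bounded martingale, so $\val(S;D)\ge\E\phi_y(x)=\psi(x)$. By Lemma~\ref{lem:dense}, $S$ attains $\psi$.

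\emph{Step 3: No improvement is possible.} Suppose $S'$ dominates $S$ on $\cD$. For each $x\in X$, Lemma~\ref{lem:hedge} gives
\begin{equation}\label{eq:slack}
F_x(y):=\ip{S'(y)-S(y)}x=\sum_t\ip{\ell'_{y_1\dots y_{t-1}}(x)}{y_t-x}+s(y,x),\qquad s\ge0.
\end{equation}
Let $\phi'_h$ be the states of the family $(\ell_h+\ell'_h)$. Then
\[
\ip{S'(y)}x-\phi'_y(x)=\ip{S(y)}x-\phi_y(x)+s(y,x)\ge0.
\]
So this family and $S'$ form a plan, and the bounds of Step 1 apply to it. For $h\in Y^t$, put $d_h=G_t(\phi'_h)-G_t(\phi_h)$. Since our own plan uses maximizers,
\[
d_y\ge\sum_x\beta_xs(y,x)\quad(y\in Y^m),\qquad d_h\ge\sum_g\rho_gd_{hg}\quad(h\in Y^t,\ t<m).
\]
Hence all $d_h$ are nonnegative, while $d_\emptyset=0$.

If $d_h=0$, then $d_{hg}=0$ for every rational $g$. The map $z\mapsto d_{hz}$ is a difference of finite concave functions on $Y$. It is therefore continuous on the relative interior of each face of $Y$, including $Y$ itself. Rational points are dense in each such set, so $d_{hz}=0$ for all $z\in Y$. By induction $d_y=0$ for every $y\in Y^m$, and thus $s\equiv0$.

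The $t$th summand in~\eqref{eq:slack} now equals $F_x(y_1,\dots,y_t,x,\dots,x)-F_x(y_1,\dots,y_{t-1},x,\dots,x)$. It is thus bounded and Borel. It is also linear in $y_t-x$, so it has mean zero under every $D\in\cD_x$. The values of $S'$ and $S$ therefore agree for $x\in X$, and by Lemma~\ref{lem:dense} on all of $\cD$.
\end{proof}

Admissibility on $\cD$ does not imply admissibility on a subclass. For dominated subclasses, the classical compactness argument applies. This covers, for example, the laws in $\cP$ whose marginals are mixtures of a density and atoms at rational points.

\begin{proposition}\label{prop:wald}
Suppose all laws in $\cC\subseteq\cD$ have densities with respect to one $\sigma$-finite Borel measure $\xi$. Then some strategy is admissible on $\cC$ and dominates $\Strade$ on $\cC$.
\end{proposition}

\begin{proof}
The strategies dominating $\Strade$ on $\cC$ form a nonempty weak$^*$ compact subset of $L^\infty(\xi)^n$. As $L^1(\xi)$ is separable, some sequence $(D_r)$ is dense in $\cC$ in total variation. Maximize the weak$^*$ continuous function $\sum_r2^{-r}\val(S;D_r)$ over that subset. A strategy dominating the maximizer has the same value at each $D_r$, and hence throughout $\cC$.
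\end{proof}

\section{Application: Online-to-batch conversion}\label{sec:otb}

Let $f(\omega,z)\in[0,1]$ be a loss, let $z_1,\dots,z_{2n}$ be i.i.d., and let $F(\omega)=\E f(\omega,z_1)$. An online algorithm produces iterates $\omega_1,\dots,\omega_{2n}$, where $\omega_i$ depends only on $z_1,\dots,z_{i-1}$. Let $\bar\omega$ be a uniformly random iterate.

Following~\cite{BCKP}, we reweight the first half of the iterates using the second half of the data. Their conversion assigns one data point to each iterate, which keeps the estimates independent. We can instead set $y_{t,i}=1-f(\omega_i,z_{n+t})$ for all $t,i\le n$. Conditionally on $z_1,\dots,z_n$, this satisfies~\eqref{eq:model} with $m=n$ and $x_i=1-F(\omega_i)$.

Let $w=\Strade(y)$ for the uniform benchmark $p$. Choose $\hat\omega=\omega_i$ with probability $w_i/2$ for $i\le n$, and $1/(2n)$ for $i>n$. Applying Theorem~\ref{thm:trade} conditionally, with $u=p$ and with each $u=e_i$, gives
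\[
\E F(\hat\omega)\le\E F(\bar\omega)-\frac12\,\E\bigg[\Big(\frac1n\sum_{i\le n}F(\omega_i)-\min_{i\le n}F(\omega_i)-9\sqrt{\frac{\log n}n}\Big)_+\bigg].
\]
The reweighted half thus performs almost as well as its best iterate, and never worse than before. The cost is $n^2$ evaluations of the loss.

\section{Impossibility of faster rates}\label{sec:lower}

\begin{theorem}
Let $n=2$ and $0<K\le m$. There are $p,u\in\Delta_2$ with $\KL(u\|p)=K$ for which the following hold.
\begin{enumerate}
\item[(a)] If $S$ dominates $p$ on $\cP$, then $\ip ux-\val(S;D)\ge\min\{K,\sqrt K\}/(16\sqrt m)$ for some $D\in\cP$.
\item[(b)] Let $K\to\infty$ and $K/m\to0$. If $S$ dominates $p$ on $\cC$, then $\sup_{D\in\cC}\{\ip ux-\val(S;D)\}$ is at least $(1-o(1))\sqrt{K/m}$ for $\cC=\cP$, and at least $(1-o(1))\sqrt{2K/m}$ for $\cC=\cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use i.i.d.\ binary rounds with $x=(\frac{1+\delta}2,\frac{1-\delta}2)$. For $\cP$, the two entries are independent. For $\cD$, set $y_{t,2}=1-y_{t,1}$. The data amount to $N$ independent $\Ber(\frac{1+\delta}2)$ variables, where $N=2m$ or $N=m$ respectively.

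Let $q(\delta)=\E_\delta S(y)_1$. Dominance says that $\delta(q(\delta)-p_1)\ge0$ for both signs of $\delta$. As observed in~\cite{BCKP}, continuity then forces $q(0)=p_1$. The shortfall against $u$ is $\delta(u_1-q(\delta))$. The likelihood ratio $M$ of $\delta$ against $0$ satisfies $\E_0M^2=(1+\delta^2)^N\le e^{N\delta^2}$.

(a) If $K\le\log2$, take $p=(\frac12,\frac12)$ and $u=(\frac12+a,\frac12-a)$, with $a\in(0,\frac12]$ chosen to give divergence $K$. Then $K\le4a^2$. For $\delta=a/(2\sqrt m)$, Cauchy--Schwarz gives
\[
q(\delta)-\tfrac12=\E_0\big[(M-1)(S(y)_1-\tfrac12)\big]\le\tfrac12\sqrt{e^{a^2/2}-1}\le a/2.
\]
The shortfall is at least $a^2/(4\sqrt m)\ge K/(16\sqrt m)$.

If $K>\log2$, take $u=e_1$, $p_1=e^{-K}$ and $\delta=\frac12\sqrt{K/m}$. Then $q(\delta)\le\sqrt{p_1\E_0M^2}\le e^{-K/4}<\frac78$, so the shortfall is at least $\sqrt{K/m}/16$.

(b) Keep $u=e_1$ and $p_1=e^{-K}$. Fix $\epsilon\in(0,1)$ and let $\delta=(1-\epsilon)\sqrt{2K/N}$, which tends to zero. Under $\delta$, the variable $\log M$ has mean $((1-\epsilon)^2+o(1))K$ and variance $O(K)$. By Chebyshev's inequality,
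\[
q(\delta)\le\Pr\nolimits_\delta[\log M>(1-\epsilon)K]+e^{(1-\epsilon)K}p_1\to0.
\]
The shortfall is $(1-\epsilon-o(1))\sqrt{2K/N}$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Unbounded observations}\label{sec:unbounded}

Define $\mathcal U$ like $\cP$, but allow any marginals on $[0,\infty)$ with $\E e^{y^2}\le3$. This class contains $\cP$. In this section strategies are defined on $[0,\infty)^{nm}$.

\begin{theorem}
For every $m$, if $S$ dominates $p$ on $\mathcal U$, then $\E_DS(y)=p$ for all $D\in\mathcal U$. In particular every benchmark is admissible on $\mathcal U$.
\end{theorem}

\begin{proof}
For arbitrary marginals $D_1,\dots,D_n$ on $[0,\infty)$, let $q(D)=\E_DS(y)$. First suppose that the marginals have bounded supports and equal means. Put $D_i^s=sD_i+(1-s)\Ber(\frac12)$. For small $s>0$, these have equal means and satisfy the moment bound strictly. Moving a small mass $\epsilon$ between $0$ and $1$ in $D_i^s$, in either direction, keeps the law in $\mathcal U$. The gain over $p$ is then $\pm\epsilon(q(D^s)_i-p_i+O(\epsilon))$. Both gains are nonnegative, so $q(D^s)=p$. Since $q(D^s)$ is a polynomial in $s$, we get $q(D)=p$.

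Every tuple of marginals is a limit in total variation of tuples of this kind. Indeed, truncate at a large level $M$, and then, in the manner of Bahadur and Savage~\cite{BaSa}, mix each marginal with an atom of small mass placed so that its mean becomes $M$. Continuity of $q$ finishes the proof.
\end{proof}

\section{Conclusion}

For bounded observations, an admissible strategy can dominate any benchmark and still compete with every other distribution at the optimal rate. Two questions remain. For $m\ge2$ we obtain admissibility on $\cD$ and, with a possibly different strategy, on each dominated subclass, but not on all of $\cP$. It would also be useful to have an efficiently computable admissible strategy satisfying~\eqref{eq:main}.

\end{document}
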